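# PAIR QUERIES ARE EQUIVALENT TO LOCAL EXPLORATION IN SPARSE GRAPHS AND METRIC K-NEAREST NEIGHBOR GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czumaj and Sohler showed that the cost of the $k$-nearest neighbor ($k$-NN) graph of an $n$-point metric space can be estimated with far fewer distance queries than are needed to construct the graph. We ask how many queries are needed for an arbitrary parameter of this graph.

Our main result is a general simulation theorem. On a randomly renamed graph of maximum degree $\Delta$, any algorithm making $T$ adjacency matrix queries can be simulated exactly by reading $O(T\Delta/n)$ adjacency lists in expectation. Hence, for *every* isomorphism-invariant decision or estimation problem on graphs of bounded degree,
$$\text{adjacency matrix complexity}=\Theta(n\cdot\text{adjacency list complexity}).$$
A second version of the simulation only samples random neighbors, and gives the right dependence on a growing degree.

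We then show that, in arbitrary metrics, estimating a Lipschitz parameter of the mutual $k$-NN graph takes between $\widetilde\Omega_\varepsilon(qn/k)$ and $\widetilde O_\varepsilon(qn/k+q^2)$ distance queries. Here $q$ is the number of steps needed to estimate the parameter, to comparable accuracy, by locally exploring a graph of maximum degree $k$. A similar statement holds for directed $k$-NN graphs of in-degree $O(k)$.

**Key words.** sublinear algorithms, query complexity, nearest neighbors, property testing

## 1. Introduction

A metric space given by a distance oracle defines several sparse graphs, such as its minimum spanning tree and its $k$-NN graph. Constructing them takes quadratic time. Nevertheless, Czumaj and Sohler estimated the cost of the first in near-linear time [9], and obtained nearly tight subquadratic bounds for the cost of the second, with an error that may depend on the first [10]. The broader question behind [10] is which properties of a large metric data set can be estimated by sampling.

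The cost says little about the shape of the $k$-NN graph. Its uses in clustering and manifold learning depend on components, cuts and eigenvalues (see, e.g., [19]). There is an obvious way to estimate such quantities: run a sublinear algorithm designed for adjacency lists, and scan the space whenever it asks for the neighbors of a point. For constant $k$, each list then costs about $n$ queries.

It is not clear that this is the best one can do. An algorithm may query all pairs in a subset, spread its queries over all points, or draw conclusions from the many pairs that turn out to be far apart. For this reason, superlinear lower bounds for distance and adjacency matrix queries have been proved one problem at a time [2, 7, 10]. For example, Azarmehr, Behnezhad, Roghani and Rubinstein [2] observe that the adjacency list lower bounds for matching had yielded nothing superlinear for the adjacency matrix. They identify induced subgraphs and non-edges as the two obstacles, and design a new hard distribution to overcome them.

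We show that on sparse graphs these additional abilities never help, whatever the problem and the input.

### 1.1. Our results

Let $G$ be a graph on $n$ vertices with maximum degree at most $\Delta$. Its edges may carry *marks*, such as weights or directions. We compare three kinds of access.

- A *pair query* tells whether two given vertices are adjacent, and returns the mark if they are.
- A *list query* returns all edges at a given vertex, with their marks.
- An *exploration step* either visits a given vertex, or *probes* a visited vertex. A probe returns, and visits, each neighbor with probability $1/(2\Delta)$, and otherwise returns nothing. The algorithm always knows the marked subgraph induced by the visited vertices.

**THEOREM 1.1.** *Let $\mathcal A$ be a randomized algorithm making at most $T$ pair queries, and let $r=T\Delta/n$. Let $\mathcal A[G]$ be the distribution of its output on a uniformly random renaming of $G$. There are algorithms with the following guarantees on every $G$ of maximum degree at most $\Delta$.*

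*(a) The first makes $O(r)$ list queries in expectation, and its output has exactly the distribution $\mathcal A[G]$.*

*(b) The second makes $O(r\log(2+r))$ exploration steps, and its output is within total variation distance $1/10$ of $\mathcal A[G]$.*

*The implied constants are absolute.*

A *problem* $P$ assigns to each graph an interval of acceptable real answers, the same for isomorphic graphs. This includes decision, promise, property testing and approximation problems. Let $\mathsf{Pair}(P)$, $\mathsf{List}(P)$ and $\mathsf{Expl}(P)$ be its complexities in the three models, with success probability $2/3$. Write $\varphi(q)=q/\log(2+q)$.

**THEOREM 1.2.** *For every problem $P$ on graphs of maximum degree at most $\Delta$, with $q=\mathsf{Expl}(P)$,*
$$\Omega\Big(\frac n\Delta\,\mathsf{List}(P)\Big)\le\mathsf{Pair}(P)\le n\,\mathsf{List}(P),$$
$$\Omega\Big(\frac n\Delta\,\varphi(q)\Big)\le\mathsf{Pair}(P)\le O\Big(\frac n\Delta\,q+q^2\Big).$$

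For constant $\Delta$, the first line determines $\mathsf{Pair}(P)$ up to a constant factor. For arbitrary $\Delta$, the second determines it up to a logarithmic factor whenever $q\le n/\Delta$. Invariance is essential, since one pair query decides whether vertices 1 and 2 are adjacent.

We next turn to metric spaces. The *mutual $k$-NN graph* joins two points if each is among the $k$ nearest neighbors of the other. An isomorphism-invariant parameter $f$ of unweighted graphs, or of digraphs, is *Lipschitz* if $|f(G)-f(G')|\le|E(G)\triangle E(G')|/(kn)$. After scaling, examples include the number of components, the number of triangles, the minimum bisection width and the matching number. In the next two theorems, $0<\varepsilon\le1$ and $k\le\varepsilon n/4$.

**THEOREM 1.3.** *Let $f$ be a Lipschitz parameter of graphs of maximum degree at most $k$. Let $\ell_\varepsilon$ and $q_\varepsilon$ be the list and exploration complexities of estimating $f$ to within $\pm\varepsilon$. Let $D_\varepsilon$ be the number of distance queries needed to do so for the mutual $k$-NN graph of an arbitrary $n$-point metric space. Then*
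$$\Omega\Big(\frac{\varepsilon n}k\,\ell_{2\varepsilon}\Big)\le D_\varepsilon\le(k+1)\,n\,\ell_\varepsilon,$$
$$\Omega\Big(\frac{\varepsilon n}k\,\varphi(q_{2\varepsilon})\Big)\le D_\varepsilon\le O\Big(\frac{n\log n}{\varepsilon^2k}\,q_{\varepsilon/2}+q_{\varepsilon/2}^2\Big).$$

In particular, for fixed $k$, a Lipschitz parameter can be estimated with $O_\varepsilon(n)$ distance queries for every $\varepsilon$ *if and only if* it can be estimated with $O_\varepsilon(1)$ queries for every $\varepsilon$ in the bounded-degree model of Goldreich and Ron [13].

For the directed graph, call an edge-weighted graph $W$ a *network* if its weights are positive and distinct and its minimum degree is at least $k$. In the digraph $\mathrm{knn}(W)$, every vertex points along its $k$ lightest edges. An exploration of $W$ can follow these arcs in both directions.

**THEOREM 1.4.** *Let $f$ be a Lipschitz parameter of digraphs of out-degree $k$, and let $h\ge1$ be an integer. Let $q^h_\varepsilon$ be the exploration complexity of estimating $f(\mathrm{knn}(W))$ to within $\pm\varepsilon$ on networks of maximum degree at most $hk$. Let $D^h_\varepsilon$ be the number of distance queries needed to estimate $f$ to within $\pm\varepsilon$ on metric $k$-NN graphs of in-degree at most $hk$. Then, with $q=q^{h+3}_{\varepsilon/2}$,*
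$$\Omega\Big(\frac n{hk}\,\varphi(q^h_\varepsilon)\Big)\le D^h_\varepsilon\le O\Big(\frac{hn\log^3n}{\varepsilon^5k}\,q+q^2\Big).$$

Section 6 gives some concrete consequences. For example, the cost of uniform metric facility location has a near-linear time constant-factor approximation [3], but approximating it within some fixed factor $1+\varepsilon_0$ needs $\Omega(n^2)$ queries.

All our bounds count queries, and we do not bound the computation between queries. Theorems 1.3 and 1.4 concern the shape of the graph, so they do not replace the algorithms of [10] for its cost.

### 1.2. Our techniques

**1.2.1. Simulating non-edges.** We fix $G$ and regard the renaming as the only unknown. A pair query then finds an edge with probability $O(\Delta/n)$, provided that vertices affected by too many queries are revealed. Czumaj and Sohler [10, Section 5] use this idea, with a switching argument, to bound the number of revealed vertices in a union of equal cliques. It is our starting point.

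A bound on the probability is not enough for a simulation. The exact probability depends on all earlier non-edges and on all of $G$, and the algorithm might learn from this dependence. We therefore toss a coin with exactly the right bias, without computing the bias.

A switching identity expresses the probability that a name belongs to a vertex in terms of the probabilities that certain swaps fail. A failed swap is a rare event, witnessed by the positions of at most three names. So we can usually toss the coin at once, and only rarely need further coins of the same kind. The recursion is subcritical and inspects $O(1)$ vertices in expectation.

**1.2.2. Exploring a $k$-NN graph.** The difficulty in the upper bounds is to find the points that have a given point $v$ as a near neighbor. A candidate $u$ can be dismissed after $\widetilde O_\varepsilon(n/j)$ samples if $v$ is its $j$th neighbor, much as in the filtering procedure of [10]. Summing over $j$ shows that the search is cheap for most $v$. We then remove the expensive points in a consistent way, so that an adaptive algorithm cannot steer towards them.

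### 1.3. Further related work

Goldreich and Trevisan [14] showed that a dense graph tester may be assumed to inspect a random induced subgraph. This corresponds to the case $\Delta=\Theta(n)$ of Theorem 1.1(b). Ben-Eliezer et al. [5] compare query types for testing colorability, and Czumaj, Peng and Sohler [8] relate one-directional and two-directional access to bounded-degree digraphs. Fichtenberger and Rohde [11] test whether a given graph is a $k$-NN graph. The list lower bound for matching that preceded [2] is in [4]. We know of no earlier general transfer of list lower bounds to pair queries that gains the factor $n/\Delta$.

Sampling a marginal by a subcritical recursion is an idea of Anand and Jerrum [1]. He, Wang and Yin [15] combined it with Bernoulli factories for constraint satisfaction problems. We also use the Karp–Luby method for a union of events [17]. Our setting differs in that the random object is a bijection, and each call may take only a constant expected number of steps in an unknown graph of arbitrary degree.

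## 2. Preliminaries

### 2.1. Model of computation

Algorithms know $n$, $\Delta$ and $k$. As in [10], distances between different pairs of points are assumed distinct. Because acceptable answers form an interval, taking a median raises the success probability to any constant below 1, at a constant-factor cost. By Markov's inequality, an expected query bound becomes a worst-case bound at the cost of a constant factor and a small constant probability of error.

### 2.2. Implementing a probe

We use Huber's Bernoulli factory [16]: for $C>1$, given a coin of unknown bias $p\le1/(2C)$, one can toss a coin of bias exactly $Cp$ with $O(C)$ expected tosses. The same is trivial for $C\le1$.

**LEMMA 2.1.** *Suppose that adjacency of $v$ to a uniformly random vertex can be tested at expected cost $c$. Then $v$ can be probed at expected cost $O(cn/\Delta)$.*

*Proof.* The test is a coin of bias $\deg(v)/n$. Use it to toss a coin of bias $\deg(v)/(2\Delta)$. On heads, test fresh random vertices until a neighbor is found, and return it. Each stage makes $O(n/\Delta)$ tests in expectation. Wald's identity gives the cost. ∎

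## 3. Sampling a hidden bijection with $O(1)$ exploration steps

Fix $G=(V,E)$ and a set $A$ of $n$ *names*. A renaming is a bijection $\pi:A\to V$, and a query $ab$ is answered by the pair $\pi(a)\pi(b)$. Put
$$\delta=2^{-13},\qquad\tau=\lfloor\delta n/\Delta\rfloor .$$
In this section we assume $\tau\ge1$, and hence $n\ge2^{13}$.

Let $H$ be a graph on $A$, which will record the negative answers. A bijection is *valid* if it maps no edge of $H$ to an edge of $G$. For a partial injection $\rho$ from $A$ to $V$, let $\Omega(\rho)$ be the set of its valid extensions to bijections, and let $\mathbf{Pr}_\rho$ refer to a uniform $\pi\in\Omega(\rho)$. Names and vertices used by $\rho$ are *pinned*, and the others are *free*. We write $N(v)$ for neighborhoods in $G$, and $\rho+av$ for $\rho\cup\{a\mapsto v\}$.

**DEFINITION 3.1.** *Let $A_0$ and $V_0$ be the free names and vertices of $\rho_0$. The state $(\rho_0,H)$ is **balanced** if $\Omega(\rho_0)\neq\emptyset$ and*

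*(B1) $\deg_H(a)\le\tau$ for all $a\in A_0$;*

*(B2) $\sum_{y\in N(x)}\deg_H(\pi^{-1}(y))\le2\Delta\tau$ for all $x\in V_0$ and $\pi\in\Omega(\rho_0)$.*

Fix a balanced state for the rest of the section. An *assignment* is a partial injection $\rho\supseteq\rho_0$ with $\Omega(\rho)\ne\emptyset$. Our procedures know $\rho_0$ and $H$. Whenever they receive an assignment, its pinned vertices have already been visited.

### 3.1. Swaps and their obstructions

**LEMMA 3.2.** *If $\rho$ is an assignment with $|\rho|\le n/4$, and $a,v$ are free, then $\mathbf{Pr}_\rho[\pi(a)=v]\le2/n$.*

*Proof.* Take $\pi\in\Omega(\rho)$ with $\pi(a)=v$, and exchange the images of $a$ and a free name $c$. The result can be invalid for two reasons. Either $\pi(c)$ is adjacent to the image of an $H$-neighbor of $a$, or $c$ is an $H$-neighbor of a name placed in $N(v)$. By (B1) and (B2), these exclude at most $\Delta\tau$ and $2\Delta\tau$ names, respectively.

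Thus at least $3n/4-3\delta n\ge n/2$ choices of $c$ give some $\pi'\in\Omega(\rho)$. The map $(\pi,c)\mapsto\pi'$ is injective, since $c=\pi'^{-1}(v)$. ∎

For $a\in A_0$ and $v\in V_0$, let $\mathrm{Bad}(a,v)$ be the event that exchanging the images of $a$ and $\pi^{-1}(v)$ gives an invalid bijection. Let $\mathcal F(a,v)$ consist of all partial injections of the following two forms, called *patterns*:

- *short* patterns $\{b\mapsto y\}$, where $ab\in H$ and $vy\in E$;
- *long* patterns $\{a\mapsto x,\ c\mapsto v,\ b\mapsto y\}$, where $x\in V_0\setminus\{v\}$, $c\in A_0\setminus\{a\}$, $cb\in H$ and $xy\in E$.

We order patterns lexicographically, so that comparing two of them needs no access to $G$.

**CLAIM 3.3.** *A bijection $\pi\in\Omega(\rho_0)$ lies in $\mathrm{Bad}(a,v)$ if and only if it contains a pattern of $\mathcal F(a,v)$.*

*Proof.* If $\pi(a)=v$, neither statement holds, because $\pi$ is valid. Otherwise put $x=\pi(a)$ and $c=\pi^{-1}(v)$. The exchange preserves the image of the pair $ac$, so a violated edge of $H$ must contain exactly one of $a,c$. An edge $ab$ with $b\neq c$ is violated exactly when $\pi(b)\in N(v)$. An edge $cb$ with $b\neq a$ is violated exactly when $\pi(b)\in N(x)$. These are the short and long patterns. The conditions $b\ne c$ and $b\neq a$ hold automatically in them, since $G$ has no loops. ∎

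A pattern $B$ is *open* for $\rho$ if $B\not\subseteq\rho$ and $\rho\cup B$ is a partial injection. Its *weight* is then $w_\rho(B)=(4/n)^{|B\setminus\rho|}$.

**LEMMA 3.4.** *Let $\rho$ be an assignment, $a\in A_0$ and $v\in V_0$. With $O(1)$ exploration steps one can output at most one pattern, so that each open $B\in\mathcal F(a,v)$ is output with probability exactly $16\,w_\rho(B)$, and no other pattern is output.*

*Proof.* Visit $v$. We use three random choices.

- To *choose $c$*, take $\rho^{-1}(v)$ if $v$ is pinned. Otherwise take a uniform name from $A$, and give up if it is not in $A_0$.
- To *choose $x$*, take $\rho(a)$ if $a$ is pinned. Otherwise visit a uniform vertex from $V$.
- To *pick an $H$-neighbor* of a name in $A_0$, take each with probability $1/\tau$, and otherwise give up. This is possible by (B1).

The open patterns fall into four classes. Select a class uniformly and proceed as follows.

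1. *Short patterns.* Pick an $H$-neighbor $b$ of $a$, and probe $v$ to get $y$.
2. *Long patterns with $(b\mapsto y)\notin\rho$.* Choose $c$ and $x$. Pick an $H$-neighbor $b$ of $c$, and probe $x$ to get $y$.
3. *Long patterns with $(b\mapsto y)\in\rho$ and $(a\mapsto x)\notin\rho$.* Choose $c$ and pick an $H$-neighbor $b$ of $c$. If $b$ is pinned, probe $y=\rho(b)$ to get $x$.
4. *Long patterns with both $(b\mapsto y)\in\rho$ and $(a\mapsto x)\in\rho$.* By (B2) applied to $x=\rho(a)$, there are at most $2\Delta\tau$ of these. They can be listed, because adjacency among pinned vertices is known. Take each with probability $1/(2\Delta\tau)$.

Give up unless the result is an open pattern of the selected class.

In every class, a given open pattern with $|B\setminus\rho|=j$ has now been obtained with probability $n^{1-j}/(8\Delta\tau)$. Output it with probability $128\cdot4^j\Delta\tau/n$. This is at most $2^{13}\delta=1$, since $j\le3$. The product of the two probabilities is $16(4/n)^j$. ∎

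The open patterns therefore have total weight at most $1/16$. If $|\rho|\le n/4-2$, then Lemma 3.2 and the chain rule give $\mathbf{Pr}_\rho[B\subseteq\pi]\le w_\rho(B)$ for each open $B$. Hence, if such a $\rho$ contains no pattern of a family $\mathcal F\subseteq\mathcal F(a,v)$, then
$$\mathbf{Pr}_\rho[\pi\text{ contains a pattern of }\mathcal F]\le\tfrac1{16}.\tag{3.1}$$

### 3.2. A formula for the marginals

For a free vertex $v$, let $U_\rho(v)$ be the set of free names that have no $H$-neighbor pinned to a vertex of $N(v)$. Only these names can be placed on $v$. The set is known as soon as $v$ is visited.

**LEMMA 3.5.** *Let $\rho$ be an assignment with $|\rho|\le n/4-3$, let $v$ be free, and let $a\in U=U_\rho(v)$. Then $|U|\ge n/2$ and $\rho+av$ is an assignment. Moreover, $\rho$ contains no pattern of $\mathcal F(a,v)$, and $\rho+av$ contains no pattern of $\mathcal F(c,v)$ for any $c\in U$. Finally,*
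$$\mathbf{Pr}_\rho[\pi(a)=v]=\frac{1-\alpha}{|U|(1-\beta)},\tag{3.2}$$
*where $\alpha=\mathbf{Pr}_\rho[\mathrm{Bad}(a,v)]$ and $\beta=\frac1{|U|}\sum_{c\in U}\mathbf{Pr}_{\rho+av}[\mathrm{Bad}(c,v)]$ are both at most $1/16$.*

*Proof.* By (B2), $|U|\ge n-|\rho|-2\Delta\tau\ge n/2$.

In both claims about patterns, short patterns are excluded by the definition of $U$. A long pattern of $\mathcal F(c,v)$ places $c$ on a vertex other than $v$. For $c\in U$, neither $\rho$ nor $\rho+av$ does so.

Claim 3.3 and (3.1) now give $\alpha\le1/16$. So the exchange is valid for some $\pi\in\Omega(\rho)$, and its result lies in $\Omega(\rho+av)$. Thus $\rho+av$ is an assignment, and (3.1) also gives $\beta\le1/16$.

For $c\in U$, exchanging the images of $a$ and $c$ is a bijection between
$$\{\pi\in\Omega(\rho):\pi(a)=v,\ \pi\notin\mathrm{Bad}(c,v)\}\quad\text{and}\quad\{\pi\in\Omega(\rho):\pi(c)=v,\ \pi\notin\mathrm{Bad}(a,v)\}.$$
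Sum the probabilities of these sets over $c\in U$. The left side gives $\mathbf{Pr}_\rho[\pi(a)=v]\cdot|U|(1-\beta)$, and the right side gives $1-\alpha$. ∎

### 3.3. Algorithms COIN and UNION

We define two procedures that call each other. In COIN, at least one of $a,v$ is free. In UNION, $\mathcal F$ is an initial segment of some $\mathcal F(a,v)$, and $\rho$ contains no pattern of $\mathcal F$.

> **COIN**$(\rho,a,v)$
>
> {Returns 1 with probability $\frac n4\mathbf{Pr}_\rho[\pi(a)=v]$; cf. Lemma 3.6}
>
> 1. Visit $v$. If $v$ is pinned or $a\notin U=U_\rho(v)$, **return** 0.
> 2. With probability $1-\frac{4n}{15|U|}$, **return** 0.
> 3. With probability $\frac1{16}$, call UNION$(\rho,\mathcal F(a,v))$, and **return** 0 if it returns 1.
> 4. Draw $J\ge0$ with $\mathbf{Pr}[J=i]=\frac{15}{16}\cdot16^{-i}$. Repeat $J$ times: draw $c\in U$ uniformly, call UNION$(\rho+av,\mathcal F(c,v))$, and **return** 0 if it returns 0.
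> 5. **return** 1.

> **UNION**$(\rho,\mathcal F)$
>
> {Returns 1 with probability $16\,\mathbf{Pr}_\rho[\pi\text{ contains a pattern of }\mathcal F]$; cf. Lemma 3.6}
>
> 1. Draw $B$ by Lemma 3.4. If nothing is drawn or $B\notin\mathcal F$, **return** 0.
> 2. Set $\rho'=\rho$. For each $(c\mapsto x)\in B\setminus\rho$ in turn, **return** 0 if COIN$(\rho',c,x)=0$, and otherwise add $c\mapsto x$ to $\rho'$.
> 3. Let $\mathcal F'$ consist of the patterns of $\mathcal F$ that precede $B$. If $\rho'$ contains one of them, **return** 0.
> 4. With probability $\frac1{16}$, call UNION$(\rho',\mathcal F')$, and **return** 0 if it returns 1.
> 5. **return** 1.

Step 3 of UNION needs only adjacencies among visited vertices. Assignments made inside a call are forgotten when it returns.

There is one exception to these rules. A call with $|\rho|\ge n/8$ uses a *fallback*: it visits all of $V$, unless this has already been done, computes the stated probability, and tosses the coin directly.

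**LEMMA 3.6.** *If $|\rho|\le n/8+3$, both procedures return 1 with exactly the stated probabilities. Apart from the fallback, they take $O(1)$ exploration steps in expectation.*

*Proof.* A call that recurses has $|\rho|<n/8$ and adds at most three pairs. So every call has $|\rho|\le n/8+3\le n/4-3$. Lemma 3.5 and step 3 of UNION ensure that all recursive calls have legal inputs. The stated probabilities are at most 1 by Lemma 3.2 and (3.1), so the fallback is well defined.

*Number of steps.* Whatever answers it receives, COIN directly calls UNION at most $\frac1{16}+\mathbf E[J]=\frac1{16}+\frac1{15}$ times in expectation. UNION calls COIN at most three times. Hence the expected number of UNION calls that a UNION call makes, directly or through one COIN call, is at most
$$3\Big(\frac1{16}+\frac1{15}\Big)+\frac1{16}<\frac12 .$$
The recursion tree therefore has expected size $O(1)$, and each call takes $O(1)$ steps of its own.

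*Probabilities.* Suppose first that all recursive calls have the stated probabilities. Step 3 of COIN is passed with probability $1-\alpha$. Step 4 is passed with probability
$$\sum_{i\ge0}\frac{15}{16}\,16^{-i}(16\beta)^i=\frac{15}{16(1-\beta)}.$$
Together with step 2 and (3.2), this gives $\frac n4\mathbf{Pr}_\rho[\pi(a)=v]$.

In UNION, given $B$, step 2 is passed with probability $\mathbf{Pr}_\rho[B\subseteq\pi]/w_\rho(B)$. Steps 3 and 4 are then passed with probability $\mathbf{Pr}_{\rho\cup B}[\pi\text{ contains no pattern of }\mathcal F']$. So UNION returns 1 with probability
$$16\sum_{B\in\mathcal F}\mathbf{Pr}_\rho[B\text{ is the first pattern of }\mathcal F\text{ contained in }\pi],$$
as required.

To remove the supposition, replace all calls at depth $t$ by ideal coins with the stated probabilities. By induction, the modified procedures are exact. They agree with the real ones unless depth $t$ is reached. The probability of this tends to 0 as $t\to\infty$, because the tree has finite expected size. ∎

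## 4. Simulating $T$ pair queries with $O(T\Delta/n)$ list queries

If $\tau=0$, then $T=O(r)$. In this case we draw $\pi$ ourselves and visit both ends of every query. From now on let $\tau\ge1$, so that $\tau\ge\delta n/(2\Delta)$. We may assume that $\mathcal A$ never repeats a query.

### 4.1. A reference process

Draw $\pi$ uniformly and run $\mathcal A$. Maintain a state $(\rho,H)$, initially empty. To *pin* a name or a vertex means to add its pair in $\pi$ to $\rho$. We also place *tokens* on vertices. The *load* of a vertex is the total number of tokens on its neighbors.

> **PROCESSQUERY**$(a,b)$
>
> 1. If $\pi(a)\pi(b)\in E$, pin $a$ and $b$, and report the edge and its mark.
> 2. Otherwise report a non-edge and add $ab$ to $H$. Then, for each of $a,b$ whose $H$-degree has just reached a multiple of $\tau$, pin it, put a token on its vertex $y$, and *clean up* at $y$.

The cleanup depends on the part of Theorem 1.1 that we are proving.

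- For (a), pin every free neighbor of $y$ whose load is $\Delta$.
- For (b), probe $y$ independently $L$ times and pin every vertex returned. Here $L=\lceil2\ln(20(1+K))\rceil$ and $K=2T/\tau=O(r)$.

A cleanup *fails* if it leaves a free vertex of load at least $\Delta$. Algorithm $\mathcal A$ sees only the answers to its own queries.

**LEMMA 4.1.** *The reference process has the following properties.*

*(i) Given the history, $\pi$ is uniform on $\Omega(\rho)$.*

*(ii) Until a cleanup fails, the state is balanced at all times.*

*(iii) In version (a), no cleanup fails, and step 2 makes $O(K)$ pins in total. In version (b), the probability that some cleanup fails is at most $1/20$, and step 2 makes $O(KL)$ pins and probes in total.*

*Proof.* (i) Fix the randomness of $\mathcal A$ and of the probes. A bijection produces a given history exactly when it agrees with the pins and respects the reported non-edges. Reported edges add no further condition, since their ends are pinned.

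(ii) A token raises each load by at most 1. So before a failure, free vertices have load at most $\Delta$, even during a cleanup. For every $\pi\in\Omega(\rho)$ and every vertex $y$,
$$\deg_H(\pi^{-1}(y))\le\tau\,(1+\text{number of tokens on }y).$$
Free vertices carry no tokens, which gives (B1). Summing over the neighbors of a free vertex gives (B2).

(iii) There are at most $K$ tokens, so the total load is at most $\Delta K$. Thus at most $K$ vertices ever reach load $\Delta$. This proves the claims for (a), and the count for (b) is immediate.

For the failure probability in (b), fix $\pi$ and the randomness of $\mathcal A$. This determines the sequence of tokens, independently of the probes. Consider the cleanup in which a vertex $x$ first has load $\Delta$. By its end, neighbors of $x$ have been probed $L\Delta$ times. So $x$ is still free with probability at most $(1-\frac1{2\Delta})^{L\Delta}\le e^{-L/2}$. A union bound gives $Ke^{-L/2}\le1/20$. ∎

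### 4.2. Proof of Theorem 1.1

The simulator generates the history of the reference process without drawing $\pi$. By Lemma 4.1(i), it suffices to sample each transition with its probability under $\mathbf{Pr}_\rho$, using fresh randomness. Until a cleanup fails, we may apply Section 3 with the current state as $(\rho_0,H)$. If $|\rho|$ reaches $n/8$, we use the fallback and compute all remaining transitions directly.

*Pinning.* To pin a free name $a$, draw uniform vertices $v$ until COIN$(\rho,a,v)=1$. One trial accepts $v$ with probability $\frac14\mathbf{Pr}_\rho[\pi(a)=v]$. So the result has the right distribution, and four trials are needed in expectation. A free vertex is pinned in the same way, by drawing uniform names. Each pin takes $O(1)$ expected steps.

*Answering a query $ab$.* If both names are pinned, the answer is known. Otherwise, say that $a$ is free. With probability $1-8\Delta/n$, report a non-edge without looking at $G$. With the remaining probability, do the following.

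1. Draw $y$ with the distribution of $\pi(b)$, as above. If $b$ is pinned, take $y=\rho(b)$.
2. Probe $y$. If this returns a vertex $x$, call COIN$(\rho+by,a,x)$.
3. If the coin is 1, report the edge $xy$ with its mark, and pin $a$ to $x$ and $b$ to $y$. In all other cases, report a non-edge and leave $\rho$ unchanged.

For each ordered adjacent pair $(x,y)$, this reports $xy$ with probability
$$\frac{8\Delta}n\cdot\mathbf{Pr}_\rho[\pi(b)=y]\cdot\frac1{2\Delta}\cdot\frac n4\,\mathbf{Pr}_{\rho+by}[\pi(a)=x]=\mathbf{Pr}_\rho[\pi(a)=x,\ \pi(b)=y].$$
Hence the non-edge also has the right probability. The expected number of steps is $O(\Delta/n)$.

*Total cost.* By Lemma 4.1(iii), the expected number of steps up to the end or the first failure, apart from the fallback, is $O(r+K)=O(r)$ in version (a). In version (b) it is $O(r+KL)=O(r\log(2+r))$. The fallback costs $n$ steps once, and only after $n/8$ vertices have been visited. It therefore multiplies the total by at most 9.

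For (a), make a list query at every visited vertex. This supplies the probes and the induced subgraph. It also supplies all loads, since tokens lie on visited vertices. No cleanup fails, so the simulation is exact.

For (b), the simulator may not notice a failure. Let it stop with an arbitrary output if an instruction cannot be carried out, or if it would exceed 20 times the expected step bound above. It can be coupled to agree with the reference process unless a cleanup fails or the budget runs out first. Each event has probability at most $1/20$. ∎

### 4.3. Proof of Theorem 1.2

Take an algorithm for $P$ with success probability $9/10$ and $T=O(\mathsf{Pair}(P))$ pair queries. By invariance, its answer on a random renaming of $G$ is acceptable for $G$ with probability at least $9/10$.

Theorem 1.1(a) and Markov's inequality give $\mathsf{List}(P)=O(r)$. Theorem 1.1(b) gives $q=O(r\log(2+r))$, and hence $r=\Omega(\varphi(q))$. These are the two lower bounds.

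Conversely, a list query can be answered by $n-1$ pair queries. By Lemma 2.1, a probe takes $O(n/\Delta)$ expected pair queries. The subgraph induced by $O(q)$ visited vertices takes $O(q^2)$ more. ∎

## 5. Estimating parameters of metric $k$-NN graphs

### 5.1. Lower bounds in Theorems 1.3 and 1.4

Every network $W$ defines a metric space. Give an edge of weight $w$ the length $1+w/(2+2w)$. Give each non-adjacent pair a length in $(3/2,2)$, taken from a table of distinct values fixed in advance. All lengths lie in $(1,2)$, so the triangle inequality holds. The $k$-NN graph of this space is $\mathrm{knn}(W)$, and each distance query costs one pair query to $W$.

If $W$ has maximum degree at most $hk$, then $\mathrm{knn}(W)$ has in-degree at most $hk$. The lower bound of Theorem 1.4 now follows from Theorem 1.2.

For Theorem 1.3, put $\Delta=\lceil10k/\varepsilon\rceil$. Let $P$ be the problem of estimating $f$ to within $\pm\varepsilon$ on the graph of mutual arcs of $\mathrm{knn}(W)$, for networks of maximum degree at most $\Delta$. We have just seen that $\mathsf{Pair}(P)\le D_\varepsilon$. By Theorem 1.2, the following claim completes the proof.

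**CLAIM 5.1.** *We have $\ell_{2\varepsilon}\le\mathsf{List}(P)$ and $q_{2\varepsilon}\le\mathsf{Expl}(P)$.*

*Proof.* Let $G$ have maximum degree at most $k$. Fix $g=\lfloor\varepsilon n/(2k+2)\rfloor\ge\varepsilon n/(8k)$ disjoint groups of $k+1$ vertices, and let $Z$ be their union. Distribute the other vertices evenly among the groups, independently of $G$.

The *light* edges of $W$ are those of $G[V\setminus Z]$ and a clique on each group. The *heavy* edges join each vertex outside $Z$ to all members of its group. Fix distinct weights for all pairs in advance, with heavy edges heavier than light ones. All degrees in $W$ lie between $k$ and $\Delta$.

In $\mathrm{knn}(W)$, a vertex of $Z$ points to the rest of its group. Every other vertex points along all its light edges, and its remaining arcs enter $Z$. So the mutual arcs are exactly the light edges. They differ from $E(G)$ in at most $\frac32k|Z|\le\varepsilon kn$ edges. A solution of $P$ therefore estimates $f(G)$ to within $\pm2\varepsilon$.

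A list query to $W$ needs at most one list query to $G$. To probe $v\notin Z$ in $W$, visit each of its heavy neighbors with probability $1/(2\Delta)$. With a further probability $k/\Delta$, probe $v$ in $G$ and ignore an answer in $Z$. The neighbors of vertices in $Z$ are known in advance. Thus each step in $W$ takes at most one step in $G$. ∎

### 5.2. An auxiliary tool: testing ranks

Let $\mathrm{rank}_u(v)$ be the number of points $z\ne u$ with $d(u,z)\le d(u,v)$. For a sufficiently large constant $C$, put
$$\gamma=\frac\varepsilon{16},\qquad m=\Big\lceil\frac{C\ln n}{\gamma^2}\Big\rceil,\qquad s=\Big\lceil\frac{mn}{(1-\gamma/2)(k+1)}\Big\rceil .$$
Draw independent uniform points $z_1,\dots,z_s$ once, and use them in all tests.

> **ACCEPTS**$(u,v)$
>
> {Tests whether $v$ is among the $k$ nearest neighbors of $u$; cf. Lemma 5.2}
>
> Scan $z_1,\dots,z_s$, counting the indices with $z_i\ne u$ and $d(u,z_i)\le d(u,v)$.
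>
> As soon as the count reaches $m$, **return** FALSE. If it never does, **return** TRUE.

Let $t(u,v)\le s$ be the number of samples scanned, and put $t(v,v)=0$.

**LEMMA 5.2.** *With probability at least $0.99$, the following hold for every $u$. The point $u$ accepts only points among its $k$ nearest neighbors, and it accepts all but at most $2\gamma k$ of them. Also, $t(u,v)\le3mn/\mathrm{rank}_u(v)$ for all $v\neq u$.*

*Proof.* Let $j=\mathrm{rank}_u(v)$. The count over the whole sample is binomial with mean $sj/n$. This mean is at least $m/(1-\gamma/2)$ if $j\ge k+1$. It is at most $(1-\gamma/4)m$ if $j\le(1-\gamma)(k+1)$. Fewer than $\gamma(k+1)\le2\gamma k$ ranks lie between these two ranges.

If $\lceil2mn/j\rceil\le s$, the count over the first $\lceil2mn/j\rceil$ samples has mean at least $2m$. Otherwise the bound on $t(u,v)$ is trivial.

In each case, Chernoff's bound gives error probability $e^{-\Omega(\gamma^2m)}$. A union bound over all pairs completes the proof. ∎

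We condition on this event. When a point $u$ is visited, we query its distances to all $z_i$. After that, one query decides whether $u$ accepts any given point.

### 5.3. Completing the proof of Theorem 1.3

A list in the mutual graph is found by computing the $k$ nearest neighbors of a point and of each of those neighbors. This proves $D_\varepsilon\le(k+1)n\ell_\varepsilon$.

For the other upper bound, join two points if each accepts the other. This is a subgraph of the mutual graph that omits at most $2\gamma kn$ edges. So it suffices to estimate $f$ on it to within $\pm\varepsilon/2$, which takes $O(q_{\varepsilon/2})$ steps.

A visit costs $s$ queries, plus one for each previously visited point. To test a random $u$ for adjacency to a visited $v$, first check whether $v$ accepts $u$. Only if it does, which has probability at most $k/n$, run ACCEPTS$(u,v)$. The expected cost is $O(1+ks/n)$, so by Lemma 2.1 a probe costs $O(s)$. The total is $O(sq_{\varepsilon/2}+q_{\varepsilon/2}^2)$, as claimed. ∎

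### 5.4. Completing the proof of Theorem 1.4

Let $G$ be the directed $k$-NN graph. The quantity $\lambda(v)=\sum_ut(u,v)$ measures the cost of finding the points that accept $v$. Put $B=3mn(1+\ln n)$ and $\Lambda=hB/\gamma$. For each $u$, every rank occurs once, so Lemma 5.2 gives
$$\sum_v\lambda(v)\le n\sum_{j=1}^{n-1}\frac{3mn}j\le nB.$$
Hence at most $\gamma n/h$ points have $\lambda(v)>\Lambda$.

*Removing expensive points.* Draw a second independent uniform sample $u_1,\dots,u_s$ once. Call $v$ *cheap* if $\sum_it(u_i,v)\le2s\Lambda/n$. By stopping when the threshold is passed, we can decide this with $O(s\Lambda/n)$ queries.

The summands lie in $[0,s]$, their sum has mean $s\lambda(v)/n$, and $\Lambda/n\ge m$. By Chernoff's bound, with probability at least $0.99$, all points with $\lambda(v)\le\Lambda$ are cheap and all cheap points have $\lambda(v)\le4\Lambda$. Condition on this event too.

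*The network.* Join two cheap points $u,v$ by a *light* edge of weight $d(u,v)/(1+d(u,v))$ if at least one accepts the other. Also join each $u$ to $u\pm1,\dots,u\pm k$ modulo $n$, giving those pairs that are not light fixed distinct weights above 1. The result $W$ has all degrees between $k$ and $(h+3)k$. It is determined by the metric and the two samples, and does not depend on how it is explored.

If an arc of $G$ lies on a light edge, that edge is among the $k$ lightest at its tail, so the arc belongs to $\mathrm{knn}(W)$. The number of other arcs of $G$ is at most
$$2\gamma kn+(h+1)k\cdot\gamma n/h\le4\gamma kn.$$
Both digraphs have $kn$ arcs, so $|f(G)-f(\mathrm{knn}(W))|\le8\gamma=\varepsilon/2$. It remains to simulate $O(q)$ exploration steps in $W$.

*The cost of a step.* On visiting a point, we query its distances to all $z_i$ and decide whether it is cheap. Each pair of visited points then needs one more query.

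The fixed cyclic pairs are known without queries, and only cheap points have light edges. To test a random $u$ for a light edge to a cheap visited $v$, run ACCEPTS in both directions. This has expected cost $O(1+\lambda(v)/n)=O(\Lambda/n)$. If either test succeeds, which has probability at most $(h+1)k/n$, decide whether $u$ is cheap. By Lemma 2.1, a probe has expected cost
$$O\Big(\frac n{hk}\Big(\frac\Lambda n+\frac{hk}n\cdot\frac{s\Lambda}n\Big)\Big)=O\Big(\frac{s\Lambda}n\Big)=O\Big(\frac{hn\log^3n}{\varepsilon^5k}\Big).$$
The same bound covers a visit. Adding $O(q^2)$ queries for the induced subgraph proves the theorem. ∎

## 6. Consequences for specific problems

We use three published results on list queries. Lower bounds in this section are asserted for infinitely many $n$.

- For a small constant $\varepsilon>0$, distinguishing bipartite graphs of maximum degree 3 from those that need $\varepsilon n$ edge deletions to become bipartite takes $\widetilde\Theta(\sqrt n)$ queries [12, 13].
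- For all constants $\Delta$ and $\varepsilon>0$, the matching number can be estimated to within $\pm\varepsilon n$ with $O(1)$ queries [18].
- For some constants $\Delta_0$ and $\varepsilon_1>0$, estimating the vertex cover number to within $\pm\varepsilon_1n$ in graphs of maximum degree $\Delta_0$ takes $\Omega(n)$ queries [6].

**COROLLARY 6.1.**

*(a) The bipartiteness problem above has pair query complexity $\widetilde\Theta(n^{3/2})$.*

*(b) For all fixed $k$ and $\varepsilon$, the matching number of the mutual $k$-NN graph can be estimated to within $\pm\varepsilon n$ with $O(n)$ distance queries. For some fixed $k$ and $\varepsilon$, doing so for its vertex cover number takes $\Omega(n^2)$ queries.*

*(c) For some $\varepsilon_0>0$, approximating the uniform facility location cost $\min_{\emptyset\neq F\subseteq X}\big(|F|+\sum_{x\in X}d(x,F)\big)$ within a factor $1+\varepsilon_0$ takes $\Omega(n^2)$ distance queries.*

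*Proof.* Parts (a) and (b) follow from Theorems 1.2 and 1.3.

For (c), let $G$ have maximum degree at most $\Delta_0$. Form $G'$ by adding a vertex $(u,i)$ for each vertex $u$ and each $1\le i\le\Delta_0$. If $u$ has an $i$th neighbor $v$, join $(u,i)$ to $u$ and $v$, and otherwise leave it isolated. Then $G'$ has $N=(\Delta_0+1)n$ vertices and maximum degree at most $3\Delta_0$. A list query to $G'$ takes $O(1)$ list queries to $G$.

In a dominating set of $G'$, a non-isolated vertex $(u,i)$ can be replaced by $u$, after which the set contains a vertex cover of $G$. Conversely, a vertex cover of $G$ dominates all non-isolated vertices of $G'$. So the domination number $\mathrm{dom}(G')$ equals the vertex cover number of $G$ plus the number of isolated vertices of $G'$. The latter can be estimated to within $\pm\varepsilon_1n/2$ from $O(1)$ samples. Thus estimating $\mathrm{dom}(G')$ to within $\pm\varepsilon_1n/2$ takes $\Omega(N)$ list queries. By Theorem 1.2, this estimation problem takes $\Omega(N^2)$ pair queries on graphs of maximum degree $3\Delta_0$.

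Given any such graph, set the distance to $1/2$ for adjacent pairs and to 1 otherwise. Opening $F$ costs
$$\tfrac12\big(N+|F|+\text{number of vertices not dominated by }F\big).$$
The minimum is $(N+\mathrm{dom})/2$. For a small enough constant $\varepsilon_0$, a $(1+\varepsilon_0)$-approximation therefore gives the required estimate. Distances can be made distinct by adding fixed distinct numbers from $[\xi,2\xi]$, for a negligible $\xi>0$. ∎
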